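# CRITERIA FOR THE GLOBAL CONVERGENCE OF GRADIENT DESCENT-ASCENT WITH UNCONSTRAINED MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**1.** Let $K$ be a closed convex pointed cone with non-empty interior $K^0$ in the Euclidean space $E_m$. Write $H\preceq0$ if $\langle\lambda,H\rangle\le0$ for all $\lambda\in K$. Our subject is the problem

$$\min_{x\in X}F(x),\qquad X=\{x\in E_n:\ g(x)=0,\ h(x)\le0,\ H(x)\preceq0\},\tag{1}$$

where $F$ and the vector functions $g,h,H$ are twice continuously differentiable. Its ordinary Lagrangian is

$$L(x,p,u,\lambda)=F(x)+\langle p,g(x)\rangle+\langle u,h(x)\rangle+\langle\lambda,H(x)\rangle,\qquad u\ge0,\ \lambda\in K .$$

For problems without the conic constraint, Evtushenko [1] removed the condition $u\ge0$ by putting $u^i=(w^i)^2$. He applied the gradient method of Arrow and Hurwicz [2] to the resulting unconstrained max-min problem and stated its local convergence. We ask how far this device extends when global convergence on convex problems is required.

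Let $M$ be a finite-dimensional Riemannian manifold without boundary, for instance a Euclidean space, and let $\varphi:M\to K$ be smooth, by which we always mean $C^\infty$. Put

$$N(x,p,w,y)=F(x)+\langle p,g(x)\rangle+\sum_i(w^i)^2h^i(x)+\langle\varphi(y),H(x)\rangle .$$

The method to be studied is

$$\dot x=-N_x,\qquad \dot p=g(x),\qquad \dot w^i=2w^ih^i(x),\qquad \dot y=\operatorname{grad}_yN.\tag{2}$$

**Definition:** Problem (1) is *strongly convex* if $F$ is strongly convex, $g$ is affine, the functions $h^i$ and $\langle\lambda,H\rangle$, $\lambda\in K$, are convex, and $L$ has a saddle point $(x_*,p_*,u_*,\lambda_*)$. It is *quadratic* if, in addition, $F$ is quadratic and $h,H$ are affine. A method *fails* on such a problem if there is a non-empty open set of starting points from each of which the trajectory remains in a compact set, while $x(t)$ has no limit and $\inf_{t\ge0}|x(t)-x_*|>0$.

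Recall that a map is *proper* if the inverse images of compact sets are compact.

**Theorem 1:** Let $K$ be semialgebraic or, more generally, definable in an o-minimal structure.

(a) Suppose that $K$ is polyhedral, with non-zero generators $e_i$. Take $M$ Euclidean and $\varphi(y)=\sum_i(y^i)^2e_i$, which is a proper map onto $K$. Then $x(t)\to x_*$ for every strongly convex problem and every starting point with all $w^i,y^i$ non-zero.

(b) Suppose that $K$ is not polyhedral. Then for every $M$ and every proper smooth map $\varphi$ of $M$ onto $K$, method (2) fails on some quadratic problem with $n=m+4$.

Part (b) restricts neither the dimension nor the metric of $M$. It applies to the second-order cones of dimension at least three, to the exponential and power cones, and to the positive semidefinite matrices of order at least two. In particular it applies to the factorization $\varphi(W)=WW'$, where the prime denotes transposition.

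Often the multiplier $\lambda$ obeys an equation of its own, and then individual methods can be classified. Let $G(\lambda)$ be a symmetric positive definite matrix depending smoothly on $\lambda\in K^0$. Take $M=K^0$ with the metric $G^{-1}$ and $\varphi(\lambda)=\lambda$. Then (2) becomes

$$\dot x=-N_x,\qquad \dot p=g(x),\qquad \dot w^i=2w^ih^i(x),\qquad \dot\lambda=G(\lambda)H(x).\tag{3}$$

We call $G$ *complete* if, for each constant $c\in E_m$, the solutions of $\dot\lambda=G(\lambda)c$ exist in $K^0$ for all time. For example, $\lambda=WW'$ with $W$ square gives the complete operator $G(\lambda)H=2(H\lambda+\lambda H)$.

**Theorem 2:** Let $G$ be complete.

(a) Suppose that $G^{-1}$ is the Hessian of a function on $K^0$. Then, for every strongly convex problem and every starting point with all $w^i$ non-zero, the solution of (3) exists for all $t\ge0$ and
$$\frac1t\int_0^t|x(\tau)-x_*|^2d\tau\to0 .$$
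If $\lambda_*$ can be chosen in $K^0$, then $x(t)\to x_*$.

(b) Otherwise (3) fails on some quadratic problem with $n=m+4$ and $\lambda_*\in K^0$.

Thus mirror ascent is the only complete variable-metric rule for $\lambda$ that is reliable on all strongly convex problems. An example for matrices is $\lambda=\exp Y$, $\dot Y=H(x)$. It escapes Theorem 1 because it never represents a boundary point of $K$.

The problems constructed in parts (b) depend on the method and contain redundant scalar inequalities. Section 5 gives, for (3), examples with independent constraints and an attracting cycle.

Parts (a) use a known Lyapunov argument; see Dürr and Ebenbauer [3] for multiplicative multiplier dynamics and Mertikopoulos and Sandholm [4] for Hessian metrics. Convergence of descent-ascent under coordinatewise substitutions is studied in [5]. Our contribution is the converses (b). They contrast with minimization, where squares and the factorization $WW'$ send second-order critical points to stationary points of the original problem [6, 7]. The relation between substitutions, Hessian metrics and mirror descent is developed in [8, 9], where $WW'$ is a standard example that is not a mirror method. This alone does not imply failure on a fixed convex problem. Mabrok and Shamma [10] destabilize non-passive learning rules by payoffs with internal dynamics. Here the destabilizing system must be method (2) itself.

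**2.** We first prove parts (a). Let $G^{-1}=\Psi_{\lambda\lambda}$. The function $\Psi$ is strictly convex, so $\Psi_\lambda$ is an injective local diffeomorphism. Along a solution of $\dot\lambda=Gc$ the vector $\Psi_\lambda$ moves with constant velocity $c$. By completeness, $\Psi_\lambda$ maps $K^0$ onto $E_m$.

For $\bar\lambda\in K^0$ put
$$B(\bar\lambda,\lambda)=\Psi(\bar\lambda)-\Psi(\lambda)-\langle\Psi_\lambda(\lambda),\bar\lambda-\lambda\rangle\ge0 .$$
Applying this inequality at the points of a small sphere of radius $r$ about $\bar\lambda$ gives $B(\bar\lambda,\lambda)\ge r|\Psi_\lambda(\lambda)|-\text{const}$. Hence the sublevel sets of $B(\bar\lambda,\cdot)$ are compact subsets of $K^0$.

The quantities $u^i=(w^i)^2$ remain positive and satisfy $\dot u^i=4u^ih^i$. The function
$$Q=\tfrac12|x-x_*|^2+\tfrac12|p-p_*|^2+\tfrac14\sum_i(u^i-u_*^i\ln u^i)+B(\bar\lambda,\lambda)$$
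is bounded below, and $x,p,w$ are bounded on its sublevel sets. Let $\varrho$ be the modulus of strong convexity of $F$, and let $d(\bar\lambda)=\min_xL(x,p_*,u_*,\bar\lambda)$. Then

$$\begin{aligned}\dot Q&\le L(x_*,p,u,\lambda)-L(x,p_*,u_*,\bar\lambda)-\tfrac\varrho2|x-x_*|^2\\&\le F(x_*)-d(\bar\lambda)-\tfrac\varrho2|x-x_*|^2 .\end{aligned}\tag{4}$$

Therefore the solution exists for all $t\ge0$, and the upper limit of the mean of $|x-x_*|^2$ is at most $2(F(x_*)-d(\bar\lambda))/\varrho$. The function $d$ is finite and concave on $K$, and $d(\lambda_*)=F(x_*)$. Letting $\bar\lambda$ tend to $\lambda_*$ along a segment proves the first assertion of Theorem 2(a).

If $\lambda_*\in K^0$, take $\bar\lambda=\lambda_*$. By (4) the trajectory is bounded and $\int_0^\infty|x-x_*|^2dt<\infty$. Since $\dot x$ is bounded, $x(t)\to x_*$.

In Theorem 1(a) the $y^i$ are squared-multiplier variables for the scalar constraints $\langle e_i,H(x)\rangle\le0$. The last argument applies with the term $B$ omitted. ∎

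**3.** Both converses rest on one obstruction. For $c\in E_m$ put $\varphi_c=\langle c,\varphi\rangle$ and $V_c=\operatorname{grad}\varphi_c$. The last equation of (2) is $\dot y=V_{H(x)}(y)$. Vector fields act on functions by differentiation, so $V_a\varphi_c=\langle V_a,V_c\rangle$. Define the following functions on $M$:

$$T(c;a,b)=V_c\langle V_a,V_b\rangle,\qquad \Gamma_{a,c}=T(c;a,a)-T(a;a,c).$$

**Lemma 1:** Let $\lambda_0\in\varphi(M)$ be the centre of a closed ball of positive radius whose inverse image under $\varphi$ is compact. Suppose that, for some $a$ and $c$, we have $\Gamma_{a,c}>0$ at every point of $\varphi^{-1}(\lambda_0)$. Then (2) fails on a quadratic problem with $n=m+4$ and $\lambda_*=\lambda_0$.

The proof is in Section 4. The sign is required on the whole fibre because $y$ may drift along it. The next lemma shows that curvature of $K$ forces this sign.

**Lemma 2:** Let $K$ be definable and not polyhedral, and let $\varphi$ be a smooth map of $M$ onto $K$. Then there are $\lambda_0\in K$ and $a,c\in E_m$ such that $\Gamma_{a,c}>0$ on $\varphi^{-1}(\lambda_0)$.

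*Proof.* Choose $e$ with $\langle e,\lambda\rangle>0$ on $K\setminus\{0\}$. The base $K_1=\{\lambda\in K:\langle e,\lambda\rangle=1\}$ is compact and is not a polytope. Its support function $\sigma$ is definable. It is therefore $C^2$ on a dense open set with finitely many components [11].

Suppose that the Hessian of $\sigma$ vanished on this set. Its gradient would take there only finitely many values, all lying in $K_1$. By continuity $\sigma$ would be the support function of their convex hull, which is impossible.

Hence there are $c_0,a_0$ such that $\chi(t)=\sigma(c_0+ta_0)$ is $C^2$ with positive second derivative on some interval. By Sard's theorem we can choose $t_0$ in this interval so that $s=d\chi(t_0)/dt$ is a regular value of $\varphi_{a_0}/\varphi_e$ on $\{\varphi\ne0\}$.

Let $\lambda_0$ maximize $\langle c_0+t_0a_0,\cdot\rangle$ on $K_1$. The affine function $t\mapsto\langle c_0+ta_0,\lambda_0\rangle$ touches $\chi$ from below at $t_0$, so $\langle a_0,\lambda_0\rangle=s$. Put
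$$a=a_0-se,\qquad c=c_0+t_0a_0-\chi(t_0)e .$$
There is $C>0$ such that, for $\lambda\in K_1$ and small $|\theta|$,
$$\langle c+\theta a,\lambda\rangle\le\chi(t_0+\theta)-\chi(t_0)-s\theta\le C\theta^2 .$$
By homogeneity, $\varphi_c+\theta\varphi_a\le C\theta^2\varphi_e$ on $M$.

Let $\varphi(y)=\lambda_0$. At $y$ we have $\varphi_a=\varphi_c=0$, $\varphi_e=1$ and $V_a=\operatorname{grad}(\varphi_{a_0}/\varphi_e)\ne0$. Near $y$ we may take $\theta=\varphi_a/(2C\varphi_e)$, which gives
$$\varphi_c\le-\varphi_a^2/(4C\varphi_e).$$
Thus $V_c(y)=0$. Differentiating twice along the flow of $V_a$, we obtain
$$\Gamma_{a,c}(y)=-V_aV_a\varphi_c(y)\ge|V_a(y)|^4/(2C)>0 .\qquad∎$$

*Proof of Theorem 1(b).* Combine Lemmas 1 and 2. ∎

*Proof of Theorem 2(b).* Here $V_c=Gc$. Suppose that all the functions $\Gamma_{a,c}$ vanish identically. Polarization in $a$ gives
$$2T(c;a,b)=T(a;b,c)+T(b;a,c).$$
Each of these three numbers is then the mean of the other two, so they are equal.

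The derivative of the bilinear form $G^{-1}$ in the direction $Gc$, evaluated on $Ga$ and $Gb$, equals $-T(c;a,b)$. This derivative is therefore symmetric in all three arguments. Since $K^0$ is convex, two applications of the Poincaré lemma show that $G^{-1}$ is a Hessian.

In case (b) we consequently have $\Gamma_{a,c}(\lambda_0)\ne0$ for some $\lambda_0\in K^0$ and some $a,c$. Change the sign of $c$ if necessary and apply Lemma 1. ∎

**4.** We now prove Lemma 1. For a quadratic problem, (2) can be read as a mechanical system in which $x$ is a velocity, $F$ produces friction and the multipliers produce forces; compare [12]. When $\Gamma_{a,c}>0$, the conic multiplier gives out work on being driven round a small figure eight. We couple it to a rotating oscillator, which both drives it and is kept in motion by this work. The use of sinusoids with frequencies in the ratio $1:2$ comes from nonholonomic control [13].

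Write $\Gamma=\Gamma_{a,c}$, $V_1=V_a$, $V_2=V_c$, and
$$\ell=(\ell_1,\ell_2)=(\varphi_a,\varphi_c),\qquad f=\tfrac12|\varphi-\lambda_0|^2 .$$
The set $\{f\le f_0\}$ is compact for some $f_0>0$. The critical values of $f$ in $[0,f_0]$ form a compact null set. We can therefore choose $0<f_1<f_2<f_3<f_0$ and $0<\kappa_1<\kappa_2$ so that
$$\kappa_1<\tfrac\pi2\Gamma<\kappa_2\ \text{ on }Y=\{f\le f_3\},\qquad \operatorname{grad}f\ne0\ \text{ where }f_1\le f\le f_3 .$$

For a moving point $z\in E_2$ put
$$J=z\times\dot z=z^1\dot z^2-z^2\dot z^1,\qquad \mathcal E=\tfrac12(|z|^2+|\dot z|^2),\qquad \mathcal E_0=4\kappa_2/\kappa_1 .$$
The set $Z=\{(z,\dot z):J\ge1,\ \mathcal E\le\mathcal E_0\}$ is compact, has interior points, and is invariant for $\ddot z=-z$. Along the solutions of this equation in $Z$, the polar angle $\vartheta$ of $z$ increases by $2\pi$ in time $2\pi$. Its derivative $\dot\vartheta=J/|z|^2$ lies between two positive constants, and $\ddot\vartheta$ is uniformly bounded.

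We shall fix the parameters $\delta,q,\nu,\eta,\varepsilon$ in this order.

*Step 1. The work done by the multiplier.* Let $\delta>0$ be small and let $q$ be a large integer. Put
$$\gamma(\theta)=(\sin\theta,\sin2\theta),\qquad S(z)=\delta\gamma(q\vartheta),\qquad k=q\delta^{5/2}.$$
Take a solution of $\ddot z=-z$ in $Z$ and consider, for $0\le t\le2\pi$, the equation

$$\dot y=\dot S_1V_1+\dot S_2V_2-k\operatorname{grad}f,\qquad f(y(0))\le f_2 .\tag{5}$$

In terms of $\theta=q\vartheta$ it reads
$$dy=\delta\sum_jV_j\,d\gamma_j-\delta^{5/2}\dot\vartheta^{-1}\operatorname{grad}f\,d\theta .$$
In this step the constants in $O(\cdot)$ do not depend on $\delta$, $q$ or the starting point.

Call an interval between consecutive multiples of $2\pi$ in $\theta$ a *turn*. On a turn beginning at $y_0\in Y$, each fixed smooth function $\chi$ satisfies

$$\chi(y)=\chi(y_0)+\delta\sum_i\gamma_i\,V_i\chi(y_0)+O(\delta^2).\tag{6}$$

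All the integrals $\oint\gamma_i\,d\gamma_j$ over a turn vanish. Among the integrals $\oint\gamma_i\gamma_l\,d\gamma_j$, the only non-zero ones are
$$\oint\gamma_1^2\,d\gamma_2=-\pi,\qquad \oint\gamma_1\gamma_2\,d\gamma_1=\pi/2 .$$

Applying (6) to $\chi=V_jf$, we find that the increment of $f$ over the turn is
$$-\delta^{5/2}\oint\dot\vartheta^{-1}|\operatorname{grad}f|^2d\theta+O(\delta^3).$$
If $f_1\le f(y_0)\le f_3$ and $\delta$ is small, then $f$ decreases by at least a fixed positive multiple of $\delta^{5/2}$. Within a turn, or part of one, $f$ varies by $O(\delta)$. So for small $\delta$, and then for all large $q$,

$$f(y(t))\le f_2+O(\delta)<f_3\quad(0\le t\le2\pi),\qquad f(y(2\pi))\le f_1+O(\delta)<f_2 .\tag{7}$$

Next we compute the work over one turn. Integrate by parts, noting that $\gamma$ vanishes at both ends, and apply (6) to $V_j\ell_l=\langle V_j,V_l\rangle$. This gives
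$$\begin{aligned}-\oint\langle\ell,dS\rangle&=\delta\sum_l\oint\gamma_l\,d\ell_l\\&=\delta^3\sum_{i,j,l}V_i\langle V_j,V_l\rangle(y_0)\oint\gamma_i\gamma_l\,d\gamma_j+O(\delta^{7/2})\\&=\tfrac\pi2\delta^3\Gamma(y_0)+O(\delta^{7/2}).\end{aligned}$$
Fix $\delta$ so small that this lies between $\kappa_1\delta^3$ and $\kappa_2\delta^3$ and that (7) holds for all large $q$.

Put $P=-\sum_j\ell_j\nabla S_j(z)$. Since $S$ depends only on $\vartheta$,
$$\langle\dot z,P\rangle=-\langle\ell,\dot S\rangle,\qquad z\times P=-\langle\ell,\dot S\rangle/\dot\vartheta .$$
The time interval $[0,2\pi]$ consists of $q-1$ or $q$ turns and at most two incomplete ones. On a turn of duration $\Delta t$ we have $1/\dot\vartheta=q\Delta t/(2\pi)+O(1/q)$. Summing over the turns gives
$$\int_0^{2\pi}z\times P\,dt\ge q\kappa_1\delta^3-O(1),\qquad \int_0^{2\pi}\langle\dot z,P\rangle\,dt\le q\kappa_2\delta^3+O(1).$$

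Let $\mu=q\kappa_1\delta^3/(4\pi)$ and
$$I_1=\int_0^{2\pi}z\times(P-\mu\dot z)\,dt,\qquad I_2=\int_0^{2\pi}\langle\dot z,P-\mu\dot z\rangle\,dt .$$
The terms containing $\mu$ contribute $-2\pi\mu J$ and $-2\pi\mu\mathcal E$ respectively. We can therefore fix $q$ so large that (7) holds and

$$I_1>1\ \text{ if }J(0)\le\tfrac32,\qquad I_2<-1\ \text{ if }\mathcal E(0)\ge\tfrac34\mathcal E_0 .\tag{8}$$

*Step 2. An elastic coupling.* Keep $\ddot z=-z$. Introduce variables $s\in E_2$, $\xi\in E_m$ and a small number $\nu>0$, and replace (5) by

$$\nu^3\ddot s+2\nu\dot s=-U_s-\ell(y),\qquad \nu^2\dot\xi=-\xi-k(\varphi(y)-\lambda_0),\qquad \dot y=\dot s^1V_1+\dot s^2V_2+V_\xi .\tag{9}$$

For the present, $U$ is the function $U_0(z,s)=|s-S(z)|^2/(2\nu)$. The quantities
$$r=\dot s,\qquad \bar r=\nu^{-2}\big(S(z)-\nu\ell(y)-s\big)-\dot s$$
satisfy
$$\nu^2\,\frac{dr}{dt}=\bar r-r,\qquad \nu^2\,\frac{d\bar r}{dt}=\dot S-\nu\dot\ell-\bar r .$$

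Choose $R$ so that $|\dot S|\le R-1$ on $Z$ and $k|\varphi-\lambda_0|\le R-1$ on $Y$. Let $D$ be the compact set of states $(z,\dot z,s,\dot s,\xi,y)$ given by
$$(z,\dot z)\in Z,\qquad f(y)\le f_2,\qquad |r|,|\bar r|,|\xi|\le R .$$

Consider a solution starting in $D$, for as long as $y\in Y$. While $|r|,|\xi|\le2R$, the derivative $\dot\ell$ is bounded independently of $\nu$, so $|\dot S-\nu\dot\ell|\le R$ for small $\nu$. Each of $\bar r,r,\xi$ is an exponentially weighted mean of its initial value and of the term that drives it. Hence all three remain bounded by $R$.

The functions $\dot S$ and $\varphi(y)$ are Lipschitz in $t$, uniformly in $\nu$. It follows that
$$|\bar r-\dot S|+|r-\dot S|+|\xi+k(\varphi-\lambda_0)|\le C\big(\nu+e^{-t/(2\nu^2)}\big),$$
with $C$ independent of $\nu$.

Now $V_{\varphi(y)-\lambda_0}(y)=\operatorname{grad}f(y)$. By Gronwall's inequality, $y(t)$ is within $O(\nu)$ of the solution of (5) with the same initial value. By (7) it stays in $Y$ on all of $[0,2\pi]$. Moreover,
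$$-U_z=-\sum_j\big(\ell_j+\nu(r^j+\bar r^j)\big)\nabla S_j$$
differs by $O(\nu)$ from the vector $P$ of Step 1.

From now on define $I_1,I_2$ with $P=-U_z$. By (7) and (8) we can fix $\nu$ so that every solution starting in $D$ satisfies

$$\begin{gathered}f<f_2\ \text{ and }\ |r|,|\bar r|,|\xi|<R\quad\text{at }t=2\pi,\\ I_1>0\ \text{ if }J(0)\le\tfrac32,\qquad I_2<0\ \text{ if }\mathcal E(0)\ge\tfrac34\mathcal E_0 .\end{gathered}\tag{10}$$

*Step 3. The reaction on the oscillator.* Let $\Theta(z)\ge0$ be smooth and depend only on $|z|$. Couple (9), now with a general smooth function $U$, to

$$\ddot z=-z-\varepsilon\Theta_z-\varepsilon^2(U_z+\mu\dot z).\tag{11}$$

Let $\Omega\subset(E_2\setminus\{0\})\times E_2$ be a compact neighbourhood of the set of all points $(z,s)$ visited in Step 2. The inequalities in the conclusions of (10) are strict, and $D$ is compact. By continuous dependence there is $\eta>0$ such that the solutions starting in $D$ keep $(z,s)$ in $\Omega$ up to time $2\pi$ and still satisfy (10), provided that

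$$\max_\Omega|\nabla(U-U_0)|<\eta\tag{12}$$

and $\varepsilon$ is small enough. The number $\eta$ does not depend on $\Theta$. The bound on $\varepsilon$ depends on $\Theta$ but not on $U$.

Since $\Theta$ is radial, the increments of $J$ and $\mathcal E+\varepsilon\Theta$ over $[0,2\pi]$ are exactly $\varepsilon^2I_1$ and $\varepsilon^2I_2$, and both are $O(\varepsilon^2)$. Let $\varepsilon$ be small and start in
$$D_\varepsilon=D\cap\{\mathcal E+\varepsilon\Theta\le\mathcal E_0\}.$$
If $J\le3/2$, then $J$ increases over the period; otherwise it ends above $1$. If $\mathcal E\ge3\mathcal E_0/4$, then $\mathcal E+\varepsilon\Theta$ decreases; otherwise it ends below $\mathcal E_0$. Together with the first line of (10), this shows that the flow for time $2\pi$ maps $D_\varepsilon$ into itself.

The set $D_\varepsilon$ has interior points. The solutions starting in it remain in a compact set and satisfy $J\ge1/2$ at all times. In particular, $z$ is bounded and $|\dot z|$ is bounded away from zero.

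*Step 4. A potential made of exponentials.* We show that, for a suitable $\Theta$ and every small $\varepsilon$, condition (12) can be met by a function of the form

$$U=\Sigma(z,s)+\frac{|s|^2}{2\nu}-\frac{\Theta(z)}\varepsilon,\qquad \Sigma=\sum_i\alpha_i\exp\langle\beta_i,(z,s)\rangle,\tag{13}$$

where the sum is finite, $\alpha_i>0$ and $\beta_i\in E_4$.

The functions $\int\rho(\beta)e^{\langle\beta,z\rangle}d\beta$, with smooth compactly supported densities $\rho$ of arbitrary sign on $E_2$, form an algebra, since multiplication corresponds to convolution. Taking for $\rho$ the derivatives of an approximate identity, we approximate every polynomial in $C^1$ on compact sets. The algebra therefore contains $\tilde S_1,\tilde S_2$ such that $|s-\tilde S(z)|^2/(2\nu)$ satisfies (12).

Take $C$ so large that the densities of $\tilde S_j/\nu$ and $|\tilde S|^2/(2\nu)$ are supported in $|\beta|\le C$ and are at most $C$ in absolute value. Put
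$$\Theta_0(z)=C\int_{|\beta|\le C}e^{\langle\beta,z\rangle}d\beta,\qquad \Theta=3\Theta_0 .$$
These functions are positive and radial. For $0<\varepsilon\le1$ the function
$$\frac{\Theta_0}\varepsilon+\frac{|\tilde S|^2}{2\nu}+\frac1{2\varepsilon}\sum_{j=1}^2\Big[\Big(\Theta_0-\frac{\tilde S_j}\nu\Big)e^{\varepsilon s^j}+\Big(\Theta_0+\frac{\tilde S_j}\nu\Big)e^{-\varepsilon s^j}\Big]$$
is an integral of exponentials in $(z,s)$ against a non-negative measure with compact support. On $\Omega$ it equals
$$\frac\Theta\varepsilon+\frac{|\tilde S|^2-2\langle\tilde S,s\rangle}{2\nu}+O(\varepsilon),$$
where the gradient of the remainder is also $O(\varepsilon)$.

Fix $\varepsilon$ small enough for this approximation and for Step 3. Replace the integral by a sufficiently fine Riemann sum $\Sigma$. Then the function (13) satisfies (12). It continues to do so for all vectors $\alpha=(\alpha_i)$ in some open neighbourhood of the chosen one.

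*Step 5. The quadratic problem.* Let $x=(x_1,x_2,x_3)\in E_2\times E_2\times E_m$, and write
$$v=\varepsilon x_1,\qquad r=\nu^{-3/2}x_2,\qquad \xi=\sqrt k\,x_3/\nu .$$
Define
$$\begin{gathered}F=\frac\mu2|v|^2+\nu|r|^2+\frac{|\xi|^2}{2k}-\langle\lambda_0,\xi\rangle,\\ g=\Big(\frac v\varepsilon,\frac r{\sqrt\nu}\Big),\qquad h^i=\tfrac14\langle\beta_i,(v,r)\rangle,\qquad H=r^1a+r^2c+\xi .\end{gathered}$$
This is a quadratic problem. A saddle point is given by $x_*=0$, $u_*=0$, $\lambda_*=\lambda_0$ and $p_*=-\sqrt\nu\,(0,0,\langle a,\lambda_0\rangle,\langle c,\lambda_0\rangle)$.

Write the multiplier of $g$ as $p=(z/\varepsilon,\,s/\sqrt\nu)$. The equation $\dot p=g$ says that $\dot z=v$ and $\dot s=r$. The equations for $w$ imply that the numbers
$$\alpha_i=\tfrac14(w^i)^2\exp\big(-\langle\beta_i,(z,s)\rangle\big)$$
are constant in time. With these coefficients in $\Sigma$ we have $\sum_i(w^i)^2h^i=\langle\nabla\Sigma(z,s),(v,r)\rangle$. The equation $\dot x=-N_x$ becomes
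$$\begin{aligned}\varepsilon^{-2}\dot v&=-\mu v-\varepsilon^{-2}z-\Sigma_z,\\ \nu^3\dot r&=-2\nu r-s/\nu-\Sigma_s-\ell(y),\\ \nu^2\dot\xi&=-\xi-k(\varphi(y)-\lambda_0).\end{aligned}$$
Together with $\dot y=V_{H(x)}$, this is exactly the system (9), (11) with the potential (13).

Take the starting points $(x,p,w,y)$ for which the state is interior to $D_\varepsilon$ and $\alpha$ lies in the neighbourhood found in Step 4. They form a non-empty open set. By Step 3 their trajectories remain in compact sets, and $|x(t)|\ge|\dot z(t)|/\varepsilon$ is bounded away from zero. If $x(t)$ had a limit, then $\dot z$ would have a non-zero limit and $z$ would be unbounded. This proves Lemma 1. ∎

**5.** The local theorem of [1] assumes independent active constraints and strict complementarity. We show that these assumptions do not restore the global convergence of (3).

**Theorem 3:** Suppose that $G^{-1}$ is not a Hessian on $K^0$. Then there is a strongly convex problem (1) with the following properties:

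- $n=m+2$, and $F$ is a polynomial of degree four;
- there are no equalities and two scalar inequalities, and $x\mapsto(H(x),h(x))$ is a linear isomorphism;
- $u_*>0$ and $\lambda_*\in K^0$;
- system (3) has an exponentially attracting periodic orbit on which $x(t)$ is non-constant and never equals $x_*$.

For the cone of positive semidefinite $2\times2$ matrices and $\lambda=WW'$ with $W$ square, the same holds with $n=3$ and no scalar inequalities.

*Proof.* Combine the multipliers into $\Lambda=(\lambda,u^1,u^2)$. Then $\dot\Lambda=\hat G(\Lambda)(H,h)$, where $\hat G=\operatorname{diag}(G,4u^1,4u^2)$. We now use the notation $T$ for this metric. Our first task is to find a point $\Lambda_0$ and vectors $A_1,A_2$ such that, at $\Lambda_0$,

$$\langle A_1,\hat GA_2\rangle=0,\qquad T(A_2;A_1,A_1)=3\,T(A_1;A_1,A_2)>0 .\tag{14}$$

Take $\lambda_0,a,c$ with $\Gamma=\Gamma_{a,c}(\lambda_0)>0$, as in Section 3. Put
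$$\Lambda_0=(\lambda_0,1,1),\qquad A_1=(a,1,-1),\qquad A_2=(c,t_1,t_2).$$
The scalar coordinates add $4(t_1-t_2)$ to the inner product and $16(t_1+t_2)$ to each of the two values of $T$. The difference of these values remains $\Gamma$. Choose $t_1,t_2$ so that the inner product vanishes and $T(A_1;A_1,A_2)=\Gamma/2$. Then (14) holds.

In the matrix case we take $\hat G=G$. With $\{A,B\}=AB+BA$ we have
$$\langle A,GB\rangle=2\operatorname{tr}\big(\lambda\{A,B\}\big),\qquad T(C;A,B)=4\operatorname{tr}\big(\{C,\lambda\}\{A,B\}\big).$$
The matrices
$$\Lambda_0=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&4\\4&1\end{pmatrix}$$
satisfy (14), the two values of $T$ being $192$ and $64$.

Multiplying $A_1,A_2$ by positive numbers preserves (14). We may thus assume that they begin a basis $A_1,\dots,A_n$ orthonormal for $\hat G(\Lambda_0)$. Put $T_{ijl}=T(A_i;A_j,A_l)(\Lambda_0)$ and $\sigma=T_{112}/4>0$. Let $\omega_2=2$, and $\omega_l=1$ for $l\ne2$. For small $\varepsilon>0$ define
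$$\begin{gathered}(H,h)=\sum_l\omega_lx^lA_l,\\ F=\sigma\sum_{l=1}^2\Big(\frac\varepsilon4(x^l)^2+\frac1{2\varepsilon}(x^l)^4\Big)+\frac12\sum_{l\ge3}(x^l)^2-\langle\Lambda_0,(H,h)\rangle .\end{gathered}$$
This problem is strongly convex. Its solution is $x_*=0$, with multiplier $\Lambda_0$.

Put $x=\varepsilon\xi$ and $\langle A_l,\Lambda-\Lambda_0\rangle=\varepsilon\ell_l$. The equations of the method extend smoothly to $\varepsilon=0$ and take the form
$$\begin{aligned}\dot\ell_l&=\omega_l\xi^l+\varepsilon\sum_{i,j}T_{ijl}\,\ell_i\,\omega_j\xi^j+O(\varepsilon^2),\\ \dot\xi^l&=-\omega_l\ell_l-\varepsilon\sigma\big(\tfrac12\xi^l+2(\xi^l)^3\big)&&(l=1,2),\\ \dot\xi^l&=-\ell_l-\xi^l&&(l\ge3).\end{aligned}$$
At $\varepsilon=0$ the coordinates with $l\ge3$ decay exponentially, while $\zeta_l=\ell_l-\mathrm i\xi^l$, $l=1,2$, satisfy $\dot\zeta_l=\mathrm i\omega_l\zeta_l$.

Average the terms of order $\varepsilon$ over this rotation, with the other coordinates set to zero. The resonant quadratic terms are $\frac{\mathrm i}4(2T_{121}-T_{211})\bar\zeta_1\zeta_2$ in $\dot\zeta_1$ and $\frac{\mathrm i}4T_{112}\zeta_1^2$ in $\dot\zeta_2$. By (14), the averaged field is $\varepsilon\sigma$ times
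$$\Big(-\mathrm i\bar\zeta_1\zeta_2-\tfrac14\zeta_1-\tfrac34|\zeta_1|^2\zeta_1,\quad \mathrm i\zeta_1^2-\tfrac14\zeta_2-\tfrac34|\zeta_2|^2\zeta_2\Big).$$
In the coordinates $\rho_l=|\zeta_l|$ and $\psi=\arg\zeta_2-2\arg\zeta_1-\pi/2$ it is $\varepsilon\sigma$ times

$$\Big(\rho_1\rho_2\cos\psi-\frac{\rho_1+3\rho_1^3}4,\quad \rho_1^2\cos\psi-\frac{\rho_2+3\rho_2^3}4,\quad -\Big(\frac{\rho_1^2}{\rho_2}+2\rho_2\Big)\sin\psi\Big).\tag{15}$$

The field (15) vanishes at $(1,1,0)$, where its Jacobian has the eigenvalues $-1/2$, $-7/2$ and $-3$.

Let $\rho=(\rho_1,\rho_2,\psi)$, and let $\eta$ denote the coordinates with $l\ge3$. The return map of the section $\arg\zeta_1=0$ is smooth and has the form
$$(\rho,\eta)\mapsto\big(\rho+\varepsilon P(\rho,\eta,\varepsilon),\ B\eta+O(\varepsilon)\big).$$
Here $B$ has spectral radius less than one, and $P(\rho,0,0)$ is $2\pi\sigma$ times (15). Apply the implicit function theorem to $P=0$ together with the fixed-point equation for $\eta$. It gives a fixed point within $O(\varepsilon)$ of $\rho=(1,1,0)$, $\eta=0$.

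Both off-diagonal blocks of the derivative of the return map are $O(\varepsilon)$. Hence three of its eigenvalues are $1-2\pi\varepsilon\sigma\kappa+o(\varepsilon)$ with $\kappa=1/2,\ 7/2,\ 3$, and the others tend to those of $B$. For small $\varepsilon$ the periodic orbit is therefore exponentially attracting. Over one period,
$$(x^1,x^2)=-\varepsilon(\sin t,\cos2t)+O(\varepsilon^2),$$
which is non-constant and never zero. ∎

The growth mechanism used in this proof is the explosive resonance known in plasma physics [14]. The quartic terms of $F$ serve to arrest it.

The failure in Theorem 3 carries over to discrete methods. The orbit has arbitrarily small compact neighbourhoods that the flow, for some fixed time, maps into their own interiors. This property survives small perturbations of the data and any convergent one-step discretization with a sufficiently small step. It therefore holds for the explicit difference scheme of [1] and for the extragradient scheme. Since $W\mapsto WW'$ is proper, the same is true when these schemes are applied in the variables $(x,W)$.

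Two questions are left open: whether properness of $\varphi$ can be dropped from Theorem 1(b), and whether the constraints in that theorem can always be chosen independent.

## R e f e r e n c e s

1. Yu.G. Evtushenko. Algorithms for solving non-linear programming problems. Optimization Techniques, IFIP Technical Conference (Novosibirsk, 1974), Springer, 1975.
2. K.J. Arrow, L. Hurwicz, H. Uzawa. Studies in Linear and Non-Linear Programming. Stanford University Press, 1958.
3. H.-B. Dürr, C. Ebenbauer. A smooth vector field for saddle point problems. IEEE Conference on Decision and Control and European Control Conference, 2011.
4. P. Mertikopoulos, W.H. Sandholm. Riemannian game dynamics. J. Economic Theory, 2018, 177, 315–364.
5. L. Flokas, E.-V. Vlatakis-Gkaragkounis, G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. NeurIPS, 2021.
6. E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.
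7. L. Ding, S.J. Wright. On squared-variable formulations. arXiv:2310.01784.
8. S. Gunasekar, B. Woodworth, N. Srebro. Mirrorless mirror descent: a natural derivation of mirror descent. AISTATS, 2021.
9. Z. Li, T. Wang, J.D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.
10. M.A. Mabrok, J.S. Shamma. Passivity analysis of higher order evolutionary dynamics and population games. IEEE Conference on Decision and Control, 2016.
11. L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.
12. J.C. Platt, A.H. Barr. Constrained differential optimization. Neural Information Processing Systems, 1987.
13. R.M. Murray, S.S. Sastry. Nonholonomic motion planning: steering using sinusoids. IEEE Trans. Automatic Control, 1993, 38, No. 5, 700–716.
14. B. Coppi, M.N. Rosenbluth, R.N. Sudan. Nonlinear interactions of positive and negative energy modes in rarefied plasmas (I). Annals of Physics, 1969, 55, 207–247.
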